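# Modal Clustering beyond a Univariate Sufficient Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the maximum *a posteriori* (MAP) clustering of a Bayesian mixture can be found with a guarantee once sorting the items no longer suffices. For samples of unequal sizes from a one-parameter exponential family, a deterministic algorithm finds the exact MAP clustering. It allows any base measure with finite marginal likelihoods, any Gibbs-type prior (including the Dirichlet process), and any number of clusters. Its cost is polynomial in the number of values that the size and sufficient statistic of a cluster can take. For binomial data this is polynomial in the total number of trials. For conjugate normal and gamma models with unequal precisions, it comes within a factor $e^{\varepsilon}$ of the mode in time polynomial in the number of items $n$, the magnitude of the data, and $1/\varepsilon$. The method rests on a structural theorem: in a modal partition, the posterior means of the natural parameters of the non-singleton clusters are in convex position. With two or more parameters, under a Dirichlet process prior and mild regularity conditions, it is NP-hard to come within a factor $\exp(n^{1-\gamma})$ of the mode for any fixed $\gamma\in(0,1)$. This holds even when all items have the same, polynomially large, sample size.

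**Keywords:** computational complexity, Dirichlet process mixture model, dynamic programming, Gibbs-type prior, maximum a posteriori clustering, product partition model

## 1 Introduction

This paper asks for which Bayesian mixture models the most probable clustering can be computed efficiently. Dahl (2009) answered the question for product partition models in which each item is summarized by one number and an exchange condition holds. The mode then consists of intervals of the sorted data, and $n(n+1)/2$ density evaluations locate it. He identified the need for a univariate statistic as a limitation and left the multivariate case open.

The limitation arises even when the cluster parameter is a scalar. Dahl's binomial model gives every item the same number of trials, his normal model the same variance, and his gamma model the same shape. Hospitals, counties and clinical studies come in different sizes. Each is summarized by two numbers, an estimate and its precision. A Dirichlet process prior draws imprecise items toward large clusters, even past smaller clusters that lie nearer, so the mode need not consist of intervals.

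Two results are proved here. The first is an exact algorithm for every one-parameter exponential family with unequal sample sizes, under any prior with a strictly log-convex cohesion (Theorem 6). For count data it is polynomial in the total of the counts and sample sizes. For conjugate normal and gamma models it gives an approximation scheme. For normal data drawn around arbitrary true means, with polynomially bounded means, variances and precisions, that scheme returns the exact mode in polynomial time with high probability. The polynomials have high degree, so these results establish tractability and do not yet supply fast software.

The second result is that one parameter is the limit. For every exponential family with two or more parameters that meets mild regularity conditions, even a very crude approximation of the Dirichlet process mode is NP-hard (Theorem 9). This already holds when the items share one polynomially large sample size. Binomial counts can therefore be clustered exactly in polynomial time, while trinomial counts cannot unless P = NP.

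The closest earlier work concerns partitions with convex objectives. With a constant cohesion, cluster size plays no role and ordering the items by a ratio is enough (Chakravarty et al. 1985). In general, convexity makes optimal clusters linearly separable (Barnes et al. 1992). Rajkowski (2019) and Rajkowski and Noble (2019) proved separability for MAP partitions of conjugate mixtures. Separability yields enumeration algorithms whose exponent grows with the number of clusters (Hwang et al. 1999). When that number is unrestricted, general methods take exponential time (Kohonen and Corander 2013) or give up the guarantee (Daumé 2007; Raykov et al. 2014). To our knowledge, no polynomial algorithm was known for binomial counts with unequal trials under a Dirichlet process prior.

On the negative side, Daumé (2007) remarks that MAP clustering is NP-hard in general, and planar $k$-means is NP-hard (Mahajan et al. 2012). Theorem 9 applies to each fixed family, base measure and mass parameter in its scope, and it also excludes approximation.

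Section 2 sets up the models. Section 3 proves the convex position theorem and derives the algorithm from it. Section 4 treats Dahl's three models with unequal precisions, and Section 5 states the hardness theorem. Section 6 concludes, and two appendices contain the remaining proofs.

## 2 Partition Priors and Exponential Family Components

### 2.1 Partition Priors

Let $\pi=\{S_1,\ldots,S_q\}$ be a partition of $\{1,\ldots,n\}$ into nonempty components. The prior has the form

$$p(\pi)\propto V(q)\prod_{S\in\pi}h(|S|),$$

where $h>0$ is the cohesion and $V\ge0$ is arbitrary but not identically zero.

Constant $V$ gives a product partition model (Hartigan 1990). The Dirichlet process with mass $\alpha$ is the product partition model with $h(m)=\alpha\Gamma(m)$ (Quintana and Iglesias 2003). A *Gibbs-type* prior has $h(m)=\Gamma(m-\sigma)/\Gamma(1-\sigma)$ for a real number $\sigma<1$ (Gnedin and Pitman 2006). This class contains the Dirichlet and Pitman–Yor processes and mixtures of finite mixtures (Miller and Harrison 2018).

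### 2.2 Exponential Family Components

Each component draws a parameter $\theta$ from a base probability measure $F_0$. Given that parameter, its items are independent, and item $i$ has likelihood proportional to $\exp\langle x_i,\eta(\theta)\rangle$ for a statistic $x_i\in\mathbb R^r$. Put

$$x_S=\sum_{i\in S}x_i,\qquad \Psi(x)=\log\int e^{\langle x,\eta(\theta)\rangle}F_0(d\theta),\qquad u=\log h .$$

The posterior is then

$$p(\pi\mid y)\propto V(q)\,e^{\Lambda(\pi)},\qquad \Lambda(\pi)=\sum_{S\in\pi}\psi(S),\qquad \psi(S)=u(|S|)+\Psi(x_S). \tag{1}$$

Call $\Lambda(\pi)$ the *score* of $\pi$, and write $\psi_i=\psi(\{i\})$.

Suppose item $i$ consists of $t_i$ observations, with total $s_i$, from a $d$-parameter natural exponential family with cumulant function $A$. Then $x_i=(t_i,s_i)$ and $\eta(\theta)=(-A(\theta),\theta)$, so $r=d+1$. One-parameter families have $r=2$.

For an example in which sorting fails, take a binomial model with uniform $F_0$, a Dirichlet process with $\alpha=1$, and the data

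$$50/100,\quad 50/100,\quad 50/100,\quad 90/100,\quad 1/1 .$$

Given the components $\{1,2,3\}$ and $\{4\}$, the last item joins the first with weight $3/2$, joins the second with weight $91/102$, and stays alone with weight $1/2$. The mode is $\{\{1,2,3,5\},\{4\}\}$.

## 3 Mode-Finding Procedure

This section states the assumptions, describes the shape of a modal partition, and converts that description into a recursion. The cost is counted last.

### 3.1 Class of Models

**Condition 1.** The function $\Psi$ is convex, and it is finite at $x_S$ for every nonempty $S$.

**Condition 2.** The cohesion is strictly log-convex: $u(m+1)-2u(m)+u(m-1)>0$ for $1<m<n$.

In Section 2.2, convexity of $\Psi$ follows from Hölder's inequality, so Condition 1 only requires finite marginal likelihoods. Every Gibbs-type prior satisfies Condition 2, since $u(m+1)-u(m)=\log(m-\sigma)$. Both conditions are assumed throughout this section.

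Let $\mathcal S$ be the set of pairs $(|S|,x_S)$ over nonempty $S$, and let $M=|\mathcal S|$. For each sum $x$ occurring in $\mathcal S$, fix a vector $b(x)$ such that

$$\Psi(x_R)\ge\Psi(x)+\langle b(x),x_R-x\rangle\quad\text{for all nonempty }R. \tag{2}$$

Such a vector exists because the lower convex envelope of these finitely many values is polyhedral and agrees with them. By Jensen's inequality, the posterior mean of $\eta(\theta)$ is a valid choice whenever it exists.

For $j=(m,x)\in\mathcal S$ with $m\ge2$, define

$$a_j=u(m)-u(m-1),\qquad b_j=b(x),\qquad c_j=ma_j+\langle b_j,x\rangle-u(m)-\Psi(x),$$

$$U_j(i)=a_j+\langle b_j,x_i\rangle-\psi_i .$$

A set $S$ used as a subscript of $a,b,c$ or $U$ stands for the pair $(|S|,x_S)$. Condition 2 and (2) give, for all nonempty $R$,

$$\psi(R)\ \ge\ \sum_{i\in R}\{\psi_i+U_j(i)\}-c_j . \tag{3}$$

Equality holds if $(|R|,x_R)=j$, and the inequality is strict if $|R|>m$.

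### 3.2 Shape of a Modal Partition

**Definition 1 ($q$-Modal Partition).** A partition is *$q$-modal* if it has the largest score among partitions with $q$ components. A component is *proper* if it has at least two items.

For any $V$, a MAP partition is obtained by comparing $q$-modal partitions for $q=1,\ldots,n$. The following theorem replaces the interval property. It holds in every dimension $r$.

**Theorem 1 (Convex Position).** If $S$ and $T$ are distinct proper components of a $q$-modal partition, then

$$\langle b_S-b_T,\,x_S\rangle>0 .$$

In particular, the vectors $b_S$ of the proper components are distinct vertices of their convex hull.

*Proof.* Let $m=|S|$ and $m'=|T|$, and fix $i\in S$. Move every item of $S$ other than $i$ into $T$. The number of components is unchanged. Applying (2) at $x_S$ and at $x_T$, the score changes by at least

$$\{u(1)+u(m+m'-1)-u(m)-u(m')\}-\langle b_S-b_T,\,x_S-x_i\rangle . \tag{4}$$

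The term in braces is positive by Condition 2, because $m,m'\ge2$. The change cannot be positive, so $\langle b_S-b_T,x_S-x_i\rangle>0$. Summing over $i\in S$ gives $(m-1)\langle b_S-b_T,x_S\rangle>0$. □

The next lemma describes where each item goes. Pairs consisting of a real number and an item index are ordered lexicographically.

**Lemma 2.**

(a) In a $q$-modal partition, $U_S(i)>U_T(i)$ whenever $S\ne T$ are proper and $i\in S$.

(b) Some $q$-modal partition also satisfies $(U_T(i'),i')<(U_S(i),i)$ whenever $\{i'\}$ is a singleton component, $S$ and $T$ are proper (possibly equal), and $i\in S$.

*Proof.* By (3), moving $i$ from $S$ to $T$ changes the score by strictly more than $U_T(i)-U_S(i)$. This proves (a).

For (b), choose a $q$-modal partition that maximizes the sum of the indices of the items in proper components. Make $i$ a singleton and put $i'$ into $T$. There are still $q$ components. By (3), the score changes by at least $U_T(i')-U_S(i)$, and by strictly more if $T\ne S$. Hence $U_T(i')\le U_S(i)$. In case of equality, $T=S$ and the new partition is also $q$-modal, so $i'<i$ by the choice of partition. □

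Apart from singletons, the items are thus divided by a power diagram (Aurenhammer 1987), as earlier separability results suggest. The new information in Theorem 1 is that every cell of this diagram is unbounded. When $r=2$, the adjacencies between cells then fit inside a triangulated convex polygon.

### 3.3 Algorithm

For the rest of this section, $r=2$.

**Definition 2 (Candidates).** A *candidate* is a triple $j=(m_j,X_j,i_j)$, where $(m_j,X_j)\in\mathcal S$, $m_j\ge2$, and $i_j$ is an item called its *witness*. It inherits $a_j,b_j,c_j,U_j$ from $(m_j,X_j)$. Candidates $j$ and $k$ are *separated* if

$$\langle b_j-b_k,X_j\rangle>0\quad\text{and}\quad\langle b_k-b_j,X_k\rangle>0 .$$

They are *compatible* if, in addition, $U_j(i_j)>U_k(i_j)$ and $U_k(i_k)>U_j(i_k)$.

**Definition 3 (Designs).** A *threshold* is a pair $\tau=(U_k(i_k),i_k)$ for some candidate $k$. Given $\tau$, a candidate $j$ is *admissible* if $(U_j(i_j),i_j)\ge\tau$. A *design* is a nonempty set of pairwise compatible admissible candidates.

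Fix $\tau$. Put $\phi_i(v)=(-1,v)$ if $(v,i)\ge\tau$, and $\phi_i(v)=(0,0)$ otherwise. The *value* of a design $\mathcal D$ is the pair

$$\Phi(\mathcal D)=\sum_{i=1}^n\phi_i\Big(\max_{j\in\mathcal D}U_j(i)\Big)+\sum_{j\in\mathcal D}(1,-c_j)\ \in\ \mathbb Z\times\mathbb R . \tag{5}$$

**Lemma 3.** A design of value $(q-n,v)$ yields a partition with $q$ components and score at least $\sum_i\psi_i+v$. Conversely, for each $q<n$, some threshold has a design of value $(q-n,v)$ such that $\sum_i\psi_i+v$ is the $q$-modal score.

*Proof.* Given a design, assign item $i$ to a candidate maximizing $U_j(i)$ if $(\max_jU_j(i),i)\ge\tau$. Otherwise make it a singleton. Each candidate receives at least its witness, so there are exactly $q$ components. The bound on the score is (3).

Conversely, take the partition of Lemma 2(b). Let $\tau$ be the least of the pairs $(U_S(i),i)$ with $S$ proper and $i\in S$. Turn each proper component into a candidate by choosing any of its items as witness. These candidates form a design by Theorem 1 and Lemma 2(a). By Lemma 2, the assignment rule reproduces the partition, and (3) is an equality for each proper component. □

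It remains to search over designs. The first step is to show that separation can be checked locally.

**Lemma 4.** Let $j$ and $k$ be separated, and let each of $e$ and $l$ be separated from both. Suppose that $b_e$ and $b_l$ lie strictly on opposite sides of the line through $b_j$ and $b_k$. Then the segment $b_eb_l$ crosses the open segment $b_jb_k$, and $e$ and $l$ are separated.

*Proof.* Let $p=b_j+\lambda(b_k-b_j)$ be the point at which $b_eb_l$ meets the line. Both $\langle b_j-b_e,X_j\rangle$ and $\langle b_j-b_l,X_j\rangle$ are positive. Therefore

$$0<\langle b_j-p,X_j\rangle=\lambda\langle b_j-b_k,X_j\rangle,$$

so $\lambda>0$. Symmetrically, $\lambda<1$. It follows that $\langle b_l-p,X_l\rangle>0$. Since $b_l-b_e$ is a positive multiple of $b_l-p$, also $\langle b_l-b_e,X_l\rangle>0$. The inequality for $e$ follows in the same way. □

For an ordered separated pair $(j,k)$, let $Z(j,k)$ be the set of candidates $l$ that are separated from both and have $b_l$ strictly to the left of the directed line from $b_j$ to $b_k$.

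If $l\in Z(j,k)$, then $Z(j,l)$ and $Z(l,k)$ are proper subsets of $Z(j,k)$. Indeed, let $l'\in Z(j,l)$. By Lemma 4, $l'$ is separated from $k$, and $b_kb_{l'}$ crosses the open segment $b_jb_l$. That open segment is strictly to the left of $b_jb_k$, so $b_{l'}$ is too. The case of $Z(l,k)$ is symmetric, and neither set contains $l$.

For pairwise separated $j,k,l$, the points $b_j,b_k,b_l$ are not collinear. A unique affine function takes the values $a_j,a_k,a_l$ at them. Let $z_{jk}(l)$ be its derivative along the vector obtained by rotating $b_k-b_j$ a quarter turn to the left.

For compatible admissible $j,k$ and $z\in\mathbb R\cup\{\infty\}$, define subsets of $\mathbb Z\times\mathbb R$ by

$$\mathcal W(j,k,z)=\{(0,0)\}\cup\bigcup_l\mathcal R(j,k,l), \tag{6}$$

$$\mathcal R(j,k,l)=\Phi(\{j,k,l\})-\Phi(\{j,k\})+\mathcal W\big(j,l,z_{jl}(k)\big)+\mathcal W\big(l,k,z_{lk}(j)\big). \tag{7}$$

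The union runs over admissible $l\in Z(j,k)$ that are compatible with $j$ and $k$ and satisfy $z_{jk}(l)\le z$. Sets are added elementwise. The recursion is well founded because $|Z|$ decreases. Its form is that of the classical recursion for triangulating a polygon (Klincsek 1980), except that the vertices are selected along the way.

**Theorem 5.** For a fixed threshold, the values of the designs with at least two members are exactly the elements of the sets $\Phi(\{j,k\})+\mathcal W(j,k,\infty)$, over ordered compatible admissible pairs $(j,k)$.

*Proof.* *Every element is the value of a design.* Unfold (6) and (7), handling each call before the calls it generates. Start from the initial pair. Each nontrivial step takes a pending pair $(j,k)$, adds a candidate $l\in Z(j,k)$, and attaches the triangle $b_jb_kb_l$. The following statements hold by induction.

1. The current set $\mathcal D$ is a design, and the triangles tile the convex polygon with vertices $b_e$, $e\in\mathcal D$. Initially this polygon is a segment.
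2. The pending pairs are distinct sides of the polygon, each with all other vertices strictly on its right.
3. The function $\hat a$ that equals $a_e$ at each $b_e$ and is affine on each triangle is concave.

Consider a step. By Lemma 4, $l$ is separated from every member of $\mathcal D$. All the points are therefore vertices of the new convex hull. Since $b_l$ is the only one to the left of $b_jb_k$, the new hull is the old polygon together with the new triangle. This gives the tiling and statement 2.

Suppose an earlier triangle, with third vertex $b_e$, lies on the right of $b_jb_k$. The constraint in (6) reads $z_{jk}(l)\le z_{jk}(e)$, which says that $\hat a$ is concave across this diagonal. Diagonals do not meet in the interior of the polygon, so concavity across each of them gives statement 3.

Now fix an item $i$ and any $e\in\mathcal D\setminus\{j,k\}$. The function $b\mapsto\hat a(b)+\langle b,x_i\rangle-\psi_i$ is concave, is affine on $b_jb_k$, and takes the corresponding value of $U(i)$ at each vertex. Evaluating it where $b_eb_l$ crosses $b_jb_k$ gives

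$$\min\{U_e(i),U_l(i)\}\le\max\{U_j(i),U_k(i)\}. \tag{8}$$

At $i=i_l$, the number $U_l(i)$ exceeds the right side, so $U_e(i_l)<U_l(i_l)$. At $i=i_e$, the same argument gives $U_l(i_e)<U_e(i_e)$. Hence $e$ and $l$ are compatible, which completes the induction.

Inequality (8) also gives

$$\Phi(\mathcal D\cup\{l\})-\Phi(\mathcal D)=\Phi(\{j,k,l\})-\Phi(\{j,k\}). \tag{9}$$

To see this, consider one item. If $U_l(i)\le\max\{U_j(i),U_k(i)\}$, it contributes zero to both sides. Otherwise (8) shows that its maximum over $\mathcal D$ is attained at $j$ or $k$, and its new maximum is $U_l(i)$ on both sides. Summing (9) over the steps shows that the element being unfolded is the value of the final design.

*Every design is reached.* A design with two members corresponds to $(0,0)$ in (6). For a larger design, the points $b_e$ are the vertices of a convex polygon. Take the least concave function on this polygon that is at least $a_e$ at each $b_e$. It equals $a_e$ there, because $b_e$ is an extreme point. It is affine on subpolygons whose corners are among the $b_e$. Divide these into triangles using diagonals.

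Start at a side having the polygon on its left and attach the triangles in turn. Concavity gives every slope constraint in (6), and (9) shows that the resulting element is the value of the design. □

**Algorithm for Finding $\pi_{\rm MAP}$.** List $\mathcal S$ and choose the vectors $b(x)$. For each threshold, evaluate (6) and (7) in increasing order of $|Z(j,k)|$. In every set, retain only the largest second coordinate for each first coordinate, with pointers for backtracking. Also evaluate all designs with one member. For each $q<n$, convert the best design with first coordinate $q-n$ into a partition by Lemma 3. For $q=n$, take all singletons. Return the partition that maximizes (1).

### 3.4 Efficiency

Operations below are arithmetic operations and comparisons on real numbers. Bit complexity is treated in Section 4.1.

**Theorem 6.** Let $r=2$ and assume Conditions 1 and 2. The algorithm finds a $q$-modal partition for every $q$, and hence a MAP partition for any $V$. It uses at most $M$ evaluations of $\Psi$, $n$ evaluations of $u$, and $O(n^6M^4)$ operations. If $V$ is constant, as for the Dirichlet process, a MAP partition can be found in $O(nM^3)$ operations.

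*Proof.* Discarding dominated elements does not affect the best elements of a union or a sum. Correctness therefore follows from Lemma 3 and Theorem 5.

The set $\mathcal S$ is built by adding one item at a time and removing duplicates. Each $b(x)$ solves at most $M$ linear inequalities in two unknowns, which takes $O(M^2)$ operations by elimination.

There are $K\le nM$ candidates and at most $K$ thresholds. By Theorem 5 and Lemma 3, each first coordinate in (6) is a difference of two component counts. Every retained set thus has $O(n)$ elements, and (7) costs $O(n^2)$ operations. For each $(j,k)$, sort the eligible $l$ by $z_{jk}(l)$ and store cumulative unions. Any $\mathcal W(j,k,z)$ can then be located by binary search, and $\log K=O(n)$ because $M\le2^n$. The total is $O(n^2K^4)$.

For constant $V$, dispense with witnesses and thresholds. Use the pairs $j\in\mathcal S$ with $m_j\ge2$ and $c_j\ge0$, let compatible mean separated, and replace (5) by the number

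$$\Phi(\mathcal D)=\sum_i\max\Big\{0,\max_{j\in\mathcal D}U_j(i)\Big\}-\sum_{j\in\mathcal D}c_j .$$

Assign an item to a best candidate if its maximum is positive, and otherwise leave it alone. By (3), the score is at least $\sum_i\psi_i+\Phi(\mathcal D)$. A candidate that receives no item does not invalidate this bound, since $c_j\ge0$.

Conversely, splitting a proper component $S$ in two changes the score by at least $-c_S$. Hence $c_S\ge0$ in a MAP partition. By Theorem 1, its proper components, if any, form a design, and $\sum_i\psi_i+\Phi$ for that design is at least the MAP score. The proof of Theorem 5 applies with the witness step omitted. Each retained set is now a single number, so each of the $O(M^3)$ triples costs $O(n)$ operations. The best design is finally compared with the partition into singletons. □

## 4 Specific Models

This section applies Theorem 6 to the three models of Dahl (2009), with a separate precision for each item. Condition 2 is assumed throughout.

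### 4.1 Binomial-Beta Model

Item $i$ has $y_i$ successes in $N_i\ge1$ trials, and $N=\sum_iN_i$. Take $x_i=(y_i,N_i-y_i)$ and $\eta(\theta)=(\log\theta,\log(1-\theta))$.

**Corollary 7.** For any base measure on $(0,1)$, an exact MAP partition is found with a number of operations and marginal likelihood evaluations polynomial in $N$. Under a Dirichlet process, $O(n^4N^6)$ operations suffice. For a beta base measure and a Gibbs-type prior, with rational hyperparameters and rational $V$, the bit complexity is polynomial in $N$ and the length of those parameters.

*Proof.* The first two statements follow from $M\le n(N+1)^2$.

For the last, each $e^{\Lambda(\pi)}$ is a ratio of products of rising factorials, and so is a rational number of polynomial length. Unequal scores therefore differ by at least a computable $\varepsilon$ for which $\log(1/\varepsilon)$ is polynomial.

Approximate the values of $u$ and $\Psi$ by rationals to within $\varepsilon/(5n)$, finely enough to preserve Condition 2. Replace the approximate values of $\Psi$ by their lower convex envelope, using linear programming. The envelope is within the same tolerance of $\Psi$ because $\Psi$ is convex. Every score changes by at most $2\varepsilon/5$, so a $q$-modal partition of the rational problem is $q$-modal for the original one.

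Each table entry is a signed sum of polynomially many numbers $U_j(i)$ and $c_j$, so it has polynomial length. The final comparison over $q$ uses the exact rational weights. □

Poisson counts $s_i$ with integer exposures $t_i$ are also covered by Theorem 6, with $M\le n(1+\sum t_i)(1+\sum s_i)$.

### 4.2 Normal-Normal Model

Let $y_i\mid\theta\sim N(\theta,1/t_i)$ with known $t_i$, and choose units so that $F_0=N(0,1)$. Then $x_i=(t_i,t_iy_i)$ and

$$\Psi(t,s)=\frac{s^2}{2(1+t)}-\frac12\log(1+t),\qquad \nabla\Psi(t,s)=\Big(-\frac{\mu^2+v}{2},\ \mu\Big), \tag{10}$$

where $\mu=s/(1+t)$ and $v=1/(1+t)$ are the posterior mean and variance.

**Corollary 8.** Let $R\ge1$ and $\varepsilon,\beta\in(0,1)$.

(a) For any data with $t_i\le R$ and $|y_i|\le R$, a partition with at least $e^{-\varepsilon}$ times the modal posterior probability is found in time polynomial in $n$, $R$ and $1/\varepsilon$.

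(b) Suppose the prior is Gibbs-type with fixed $\sigma$. Let the $y_i\sim N(\theta_i,1/t_i)$ be independent, with arbitrary $|\theta_i|\le R$ and $1/R\le t_i\le R$. With probability at least $1-\beta$, the exact MAP partition is found in time polynomial in $n$, $R$ and $1/\beta$.

*Proof of (a).* Round $t_i$ and $y_i$ toward zero to multiples of $\delta=\varepsilon/(6nR^2)$. The two coordinates of $x_i$ move by at most $\delta$ and $2R\delta$. On the convex cone $|s|\le Rt$, the partial derivatives in (10) are bounded in absolute value by $R^2$ and $R$. Every score thus moves by at most $3nR^2\delta=\varepsilon/2$. Apply Theorem 6 to the rounded data, for which

$$M\le n(1+nR/\delta)(1+2nR^2/\delta^2).\qquad\square$$

Part (b) is proved in Appendix 7.

### 4.3 Gamma-Gamma Model

Let $y_i\mid\theta$ be gamma with known shape $t_i$ and rate $\theta$. Let $F_0$ be gamma with fixed shape $a_0$ and fixed rate $\nu$. This covers sample variances with unequal degrees of freedom. Here $x_i=(t_i,y_i)$ and

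$$\Psi(t,s)=\log\frac{\Gamma(a_0+t)\,\nu^{a_0}}{\Gamma(a_0)\,(\nu+s)^{a_0+t}} .$$

Suppose $t_i,y_i\le R$ with $R\ge1$. The gradient is $O(nR)$ on $[0,nR]^2$. Rounding down to multiples of $\delta$ changes each score by $O(n^2R\delta)$ and leaves $M\le n(1+nR/\delta)^2$. The conclusion of Corollary 8(a) therefore holds for this model too.

## 5 Two or More Parameters

Consider a $d$-parameter natural exponential family, with $x_i=(t_i,s_i)$ as in Section 2.2.

**Condition 3.** There is an interior parameter value $\theta_0$ with the following properties, where $\mu_0=\nabla A(\theta_0)$ and $H=\nabla^2A(\theta_0)$.

1. The matrix $H$ is positive definite, and $F_0$ dominates a positive multiple of Lebesgue measure near $\theta_0$.
2. Every integer vector $(t,s)$ with $t$ large and $s/t$ near $\mu_0$ is a possible value of $x_i$.
3. The quantities $\mu_0$, $H$ and $\Psi(x)$, for such vectors $x$, can be computed to within $\varepsilon$ in time polynomial in $1/\varepsilon$ and $|x|$.

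The multinomial-Dirichlet model, the multivariate normal-normal model with known covariance, and vectors of independent Poisson counts with gamma priors all satisfy Condition 3 when their hyperparameters are rational.

**Theorem 9.** Fix a family with $d\ge2$ and a base measure satisfying Condition 3. Fix a Dirichlet process prior with rational mass $\alpha>0$, and fix $\gamma\in(0,1)$. It is NP-hard to find a partition $\pi$ with

$$p(\pi\mid y)\ \ge\ \exp(-n^{1-\gamma})\,\max_{\pi'}p(\pi'\mid y).$$

This holds even when every $t_i$ equals $n^4$ and the $s_i$ are integer vectors bounded by a polynomial in $n$.

The proof is in Appendix 8. In these instances $M$ is polynomial in $n$. Thus Theorem 6 has no polynomial-time counterpart for $r=3$ unless P = NP, although Theorem 1 remains true there.

## 6 Conclusion

Guaranteed modal clustering does not require the items to be ordered. In a one-parameter exponential family with unequal sample sizes, a strictly log-convex cohesion places the proper components at the vertices of a convex polygon. A recursion over triangles then finds the mode, in time polynomial in the number of attainable cluster statistics. For families with two or more parameters that satisfy Condition 3, even approximating the Dirichlet process mode is NP-hard.

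Two questions remain. The degree of the running time is high, and a practical implementation would need to discard most candidates in advance. The time is also polynomial in the counts themselves, and this paper does not decide whether it can be made polynomial in their number of digits.

## 7 Appendix: Exactness for Normal Data

*Proof of Corollary 8(b).* It suffices to show that, with high probability, only one partition is within an inverse polynomial $\varepsilon$ of the largest log posterior. Part (a) then returns it. The idea of obtaining exactness from such a gap is due to Beier and Vöcking (2006).

Assume $n\ge2$, and write "poly" for a quantity bounded by a fixed power of $nR/\beta$. Let $R'=R+(2nR/\beta)^{1/2}$. By Chebyshev's inequality, $\max_i|y_i|\le R'$ with probability at least $1-\beta/2$. All bad events below are intersected with this event.

Let $J(\pi,y)=\log V(|\pi|)+\Lambda(\pi)$, and ignore partitions with zero prior probability. Let $\mu_i(\pi)$ be the posterior mean of the component containing $i$. By (10), $J$ is convex in $y_i$, with derivative $t_i\mu_i(\pi)$. Let $\kappa>0$ be a tolerance to be chosen.

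*Nearly optimal partitions have similar means.* Fix a nonempty family $\mathcal P$ of partitions, and put $J^*=\max_{\pi\in\mathcal P}J(\pi,\cdot)$. Suppose $\pi,\pi'\in\mathcal P$ are within $\varepsilon$ of $J^*(y)$ and $\mu_i(\pi)-\mu_i(\pi')\ge\kappa$. With $w=3R\varepsilon/\kappa$ and $e_i$ the $i$th unit vector,

$$J^*(y+we_i)+J^*(y-we_i)-2J^*(y)\ \ge\ t_i\kappa w-2\varepsilon\ \ge\ \varepsilon .$$

This second difference is nonnegative for every $y$. Its integral over $y_i\in[-R',R']$ is at most $w^2$ times the increase in the slope of $J^*$ over $[-R'-w,R'+w]$. For $w\le1$, that increase is at most $2R(R'+1)$. The density of $y_i$ is at most $\sqrt R$. By Markov's inequality, the event has probability at most $\mathrm{poly}\cdot\varepsilon/\kappa^2$.

Apply this for every $i$ to the family of all partitions, and to each nonempty family $\mathcal P_l$ of partitions in which $l$ is a singleton.

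*Singleton means are isolated.* A maximizer $\pi_l$ over $\mathcal P_l$ can be chosen without reference to $y_l$. The means of its other components do not depend on $y_l$ either. The mean $t_ly_l/(1+t_l)$ of $\{l\}$ has density at most $(1+R)\sqrt R$. It is therefore within $3\kappa$ of another mean of $\pi_l$ with probability at most $\mathrm{poly}\cdot\kappa$.

Outside these bad events, let $\pi$ be within $\varepsilon$ of the overall maximum and contain $\{l\}$. Each $\mu_i(\pi)$ is within $\kappa$ of $\mu_i(\pi_l)$. The mean of $\{l\}$ is thus more than $2\kappa$ from every other component mean of $\pi$.

*Proper components have separated means.* Every second difference of $u$ is at least $\zeta=1/(n-\sigma)$, and so is the term in braces in (4). Suppose $\varepsilon\le\zeta/2$. For proper components $S\ne T$ of a partition within $\varepsilon$ of the maximum, the proof of Theorem 1 gives $\langle b_S-b_T,x_S\rangle\ge\zeta/2$, with $b=\nabla\Psi$. Label the two components so that $v_S\ge v_T$. By (10),

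$$\zeta/2\le\langle b_S-b_T,x_S\rangle\le2nRR'\,|\mu_S-\mu_T| .$$

Their means are more than $2\kappa$ apart if $\kappa<\zeta/(8nRR')$.

Choose $\kappa$, and then $\varepsilon$, as sufficiently small inverse powers of $nR/\beta$. The bad events then have total probability at most $\beta/2$. Outside them, let $\pi$ and $\pi'$ both be within $\varepsilon$ of the maximum. Two items that share a component of $\pi$ have means less than $2\kappa$ apart in $\pi'$, so they share a component there. By symmetry, $\pi=\pi'$. □

## 8 Appendix: Proof of Theorem 9

The reduction is from unweighted Max-Cut, which is NP-hard (Garey et al. 1976). Given a graph, let $J$ be its signed edge-vertex incidence matrix, padded with zeros to size $k\times k$, where $k$ is large. Each nonzero row contains one $1$ and one $-1$. As in Alon and Naor (2006), the maximum cut size is

$$C^*=\max_{z,z'\in\{\pm1\}^k}\ \frac12\sum_{l,j}J_{lj}z_lz'_j . \tag{11}$$

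Asymptotic notation refers to $k\to\infty$, with the model and $\gamma$ fixed.

The first part of the proof concerns weighted points in the plane. For a partition of such points, put

$$G=\sum_S\Big\{m_S\log m_S-\frac12\sum_{\xi\in S}w_\xi\,|\xi-\bar\xi_S|^2\Big\},$$

where $m_S$ is the total weight of $S$ and $\bar\xi_S$ is its weighted mean. The second part transfers the result to the mixture model.

### 8.1 Construction

Place an *anchor* of weight $B=k^{15}$ at each point $(6j,6l)$ with $0\le j,l\le k+1$. Place *connectors* as follows.

- For $1\le l\le k$ and $0\le j\le k$, a horizontal connector at $(6j+3,6l)$ has weight $k^2-\sum_{j'=1}^{j}J_{lj'}$.
- For $1\le j\le k$ and $0\le l\le k$, a vertical connector at $(6j,6l+3)$ has weight $k^2-l$.

The total connector weight is $\omega=O(k^4)$. Each connector $e$ lies midway between two adjacent anchors. Write $z_e=1$ if it is assigned to the right or upper one, and $z_e=-1$ if it is assigned to the other.

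Let $o_e$ be the position of $e$ relative to its assigned anchor. Let $m_v$ be the connector weight assigned to anchor $v$. Consider

$$P(z)=\sum_v\Big\{m_v^2+\Big|\sum_{e\to v}w_eo_e\Big|^2\Big\}=\sum_v\sum_{e,e'\to v}w_ew_{e'}\big(1+\langle o_e,o_{e'}\rangle\big).$$

The last factor is $-8$ for opposite connectors and $1$ for perpendicular ones. Each assignment indicator has the form $(1\pm z_e)/2$. Expanding gives

$$P(z)=\text{const}+\sum_eF_ez_e+Q(z),$$

where the $F_e=O(k^4)$ are explicit rationals and

$$Q(z)=\sum_v\Big\{4w_Lw_Rz_Lz_R+4w_Dw_Uz_Dz_U+\tfrac12(w_Lz_L-w_Rz_R)(w_Dz_D-w_Uz_U)\Big\}. \tag{12}$$

This sum runs over the $k^2$ interior anchors, and $L,R,D,U$ denote the connectors to the left of, to the right of, below and above $v$. Boundary anchors have at most one adjacent connector, so they contribute no pair terms.

To finish the construction, move each connector along its axis by

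$$\epsilon_e=-\frac{F_e}{6Bw_e}=O(k^2/B),$$

where the positive direction is right or up. These shifts will cancel the linear terms.

### 8.2 The Maximum of $G$

*No optimal component contains two anchors.* Deleting all connectors changes $G$ by $O(\omega(k^2+\log B))=O(k^6)$. Consider $p\ge2$ anchors with mean squared distance $\rho$ from their centroid $\bar\xi$. Their pairwise distances are at least 6, so $\rho\ge36(p-1)/(2p)\ge9$. By Jensen's inequality and comparison of a sum with an integral,

$$pe^{-\rho/4}\le\sum_{v\in6\mathbb Z^2}e^{-|v-\bar\xi|^2/4}\le(1+\sqrt\pi/3)^2<e .$$

Relative to keeping these anchors apart, merging them changes $G$ by

$$Bp(\log p-\rho/2)\le Bp(1-\rho/4)<-2B .$$

This loss outweighs any effect of the connectors.

*Every optimal component contains an anchor.* A component of connectors with weight $m$ contributes at most $m\log\omega$. The mean of an anchored component is always within $o(1)$ of its anchor. Sending each of these connectors to an adjacent anchor therefore gains at least $m(\log B-8-\log\omega)>0$.

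*Each connector joins an adjacent anchor.* For any assignment of connectors to anchors, the component of $v$ contributes

$$(B+m_v)\log(B+m_v)-\frac12\sum_{e\to v}w_e|o_e|^2+\frac{|\sum_{e\to v}w_eo_e|^2}{2(B+m_v)},$$

where the offsets now include the shifts. Since $\sum_vm_v=\omega$, Taylor expansion gives

$$G=\text{const}-\frac12\sum_ew_e|o_e|^2+\frac1{2B}\sum_v\Big\{m_v^2+\Big|\sum_{e\to v}w_eo_e\Big|^2\Big\}+O\Big(\frac{k^2\omega^3}{B^2}\Big). \tag{13}$$

The third term is $o(1)$, and the remainder is $o(1/B)$. An adjacent anchor has $|o_e|^2=9+o(1)$, while any other has $|o_e|^2\ge45-o(1)$. An optimum therefore uses only adjacent anchors and is described by signs $z_e$.

*The optimum encodes the cut.* For such an assignment, $|o_e|=3-z_e\epsilon_e$. The second term of (13) is thus a constant minus $\sum_eF_ez_e/(2B)$. The shifts change the third term by $O(k^8/B^2)=o(1/B)$. Hence, uniformly in $z$,

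$$G=\text{const}+\frac{Q(z)+o(1)}{2B}. \tag{14}$$

Let $Q_0=\sum_v4(w_Lw_R+w_Dw_U)$. An anchor with $z_L=z_R$ and $z_D=z_U$ contributes at most $1/2$ to $Q-Q_0$. If exactly one equality fails, it contributes $-(8+o(1))k^4$. If both fail, it contributes at most $-(14+o(1))k^4$. Any failure therefore makes $Q-Q_0$ negative.

If there is no failure, row $l$ has a common sign $z_l$ and column $j$ has a common sign $z'_j$. At their crossing, $w_L-w_R=J_{lj}$ and $w_D-w_U=1$. Then $Q-Q_0$ is the expression maximized in (11). Let $G_+$ be the value of $G$ when all signs are positive, in which case $Q=Q_0$. By (14),

$$\max G-G_+=\frac{C^*+o(1)}{2B}. \tag{15}$$

### 8.3 Transfer to the Mixture Model

Let $W=k^c$ with $c=\lceil32/\gamma\rceil$. Replace each point $\xi$ of weight $w$ by $Ww$ identical items, so that $n$ is of order $Wk^{17}$. Put $t=n^4$. Use Gram–Schmidt to fix a $d\times2$ matrix $E$ with $E^\top HE=I$. Give the copies of $\xi$ the statistic $(t,s(\xi))$, where $s(\xi)$ is an integer vector with

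$$s(\xi)=t\mu_0+t^{1/2}HE\xi+O(1).$$

By Condition 3, these are valid data and can be computed in polynomial time.

*Component likelihoods.* Let $A^*$ be the convex conjugate of $A$. It is smooth near $\mu_0$, with Hessian $H^{-1}$ at $\mu_0$. For a set $S$ of $m$ items with total $s_S$, put $\bar y=s_S/(mt)$. Then

$$mtA^*(\bar y)-O(\log n)\le\Psi(x_S)\le mtA^*(\bar y).$$

The upper bound replaces the integrand by its maximum. The lower bound integrates over a ball of radius $1/(nt)$ around the maximizer, which lies near $\theta_0$. Since $\bar y-\mu_0=t^{-1/2}HE\bar\xi_S+O(1/t)$, Taylor expansion gives

$$\Psi(x_S)=\ell(x_S)+\tfrac12m|\bar\xi_S|^2+O(\log n), \tag{16}$$

where $\ell$ is a fixed linear function. The Taylor error is $O(mk^3t^{-1/2})=o(1)$. The terms $\ell(x_S)$ have the same sum for every partition.

*Copies stay together in a MAP partition.* Use $h(m)=\alpha\Gamma(m)$ and constant $V$. By Lemma 2(a), identical items cannot lie in different proper components.

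Suppose one copy $i$ lies in a proper component $S$ and another is a singleton. Detaching $i$ changes the score by at least $-U_S(i)$, so $U_S(i)\ge0$. Attaching the singleton to $S$ then changes the score by strictly more than $U_S(i)$, a contradiction.

Finally, suppose all $p\ge W$ copies are singletons. Jensen's inequality gives $\Psi(px)\ge p\Psi(x)$. Merging the copies thus gains at least $\log\Gamma(p)-(p-1)\log\alpha>0$, again a contradiction.

*Recovering the cut.* A partition that keeps copies together has $O(k^2)$ components. By (16) and Stirling's formula, its score is

$$\text{const}+WG+O(k^2\log n).$$

Let $\pi_+$ be the partition with all signs positive. Equation (15) gives

$$\max_\pi\Lambda(\pi)-\Lambda(\pi_+)=\frac{W}{2B}\{C^*+o(1)\}.$$

The choice of $c$ ensures that $n^{1-\gamma}=o(W/B)$. Given a partition $\pi$ as in Theorem 9, compute $\Lambda(\pi)-\Lambda(\pi_+)$ to within 1, multiply by $2B/W$, and round to the nearest integer. The result is $C^*$. □
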